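# Block structured matrix-sequences on the exponential scale: small singular values and exact conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices made of a fixed number of rectangular unilevel Toeplitz blocks, with sizes asymptotically proportional to the number $n$ of columns. Their Weyl distribution counts the singular values that tend to zero, but does not tell how small they are. We prove that the $n$-th roots of the singular values have a limit distribution whenever the analytic and co-analytic parts of the symbol continue along all paths avoiding a finite set. This holds, for instance, for piecewise polynomial symbols, and the row and column partitions may differ. For equal partitions and positive semidefinite symbols whose kernel is piecewise described by functions with this continuation property, we also find the exact exponential rate of the smallest eigenvalue. All limits are given by extremal problems for subharmonic families of ultrametric norms. Two classes of examples are solved in closed form, and a third shows that real analyticity of the symbol is not enough.

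## 1. Introduction

Block matrices with Toeplitz blocks of different sizes arise from systems of differential equations and from the restoration of signals with missing samples. Furci, Adriani and Serra-Capizzano [10] found their singular value distribution, and their eigenvalue distribution in the Hermitian case. Later work treats irrational size ratios [1], preconditioning [3] and some non-Hermitian eigenvalue problems [2]. A stated purpose of [10] is to understand the conditioning and the size of the ill-conditioned subspaces.

For isolated zeros of finite order, the conditioning of positive block Toeplitz matrices is well understood [16]. In restoration problems, however, the symbol typically loses rank on whole arcs. For the problem that motivated [10], the conditioning was observed only numerically [7].

For a nonnegative scalar symbol supported on an arc, the small eigenvalues decay exponentially at known rates [17], and general scalar supports are handled by Green functions [18]. For matrix symbols, the eigenvalues of the symbol do not determine the answer. Take $F=g^*g$ with $g=(1,e^{i\beta\theta})$, $|\theta|<\pi$. Its eigenvalues are $0$ and $2$ for every real $\beta$. Yet, with blocks of equal size, $\lambda_{\min}(A_n)^{1/n}$ tends to $0$ for integer $\beta$ and, as we shall see, to $3-2\sqrt2$ otherwise.

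We give a theory at this exponential scale, for any fixed number of blocks and any positive limiting size ratios.

* **Distribution (Theorem 3.1).** If the analytic and co-analytic parts of the symbol continue off a finite set, then the numbers $\sigma_k(A_n)^{1/n}$ have a limit law, for which we give a variational formula. This determines the numerical rank at precision $e^{-nt}$ up to $o(n)$, for all but countably many $t>0$. No symmetry is required.
* **Conditioning (Theorem 3.3).** Suppose that the partitions coincide, the symbol is positive semidefinite, and its kernel is piecewise defined by functions that continue off a finite set. Then $\lambda_{\min}(A_n)^{1/n}$ converges. The limit depends only on the kernel and on the size ratios, and we characterize when it equals $0$ or $1$.

To our knowledge both results are new already for ordinary block Toeplitz matrices.

The continuation hypothesis comes from the Gonchar–Rakhmanov–Stahl theory of rational approximation of a single function [4, 12]. The link between such block matrices and polynomial approximation problems is classical [15]. We take from Eremenko and Sodin [8] the idea of turning linear relations between holomorphic functions into max-relations between subharmonic limits. Their lemma on lower envelopes is a precursor of our main tool, Theorem 2.3. The factorization of determinants into Chebyshev-type constants follows Zaharjuta [19].

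Section 2 fixes the setting and develops the tools. Section 3 contains the main theorems, Section 4 the examples, and Section 5 some open questions.

## 2. Problem setting and general tools

Let $F=(f_{ij})\in L^1(\mathbb T,\mathbb C^{r\times\nu})$, where $\mathbb T$ is the unit circle, and let

$$A_n=\big[T_{m_i,n_j}(f_{ij})\big]_{i\le r,\ j\le \nu},\qquad T_{m,m'}(f)=\big[\hat f(\alpha-\beta)\big]_{0\le\alpha<m,\ 0\le\beta<m'}.\tag{2.1}$$

We assume throughout that

1. $r$ and $\nu$ are fixed, and $n=n_1+\dots+n_\nu$ tends to infinity;
2. $n_j/n\to c_j>0$ and $m_i/n\to d_i>0$.

The entries $f_{ij}$ are scalar. The matrix-valued blocks of [10] reduce to this case by permuting rows and columns.

We identify a vector of $\mathbb C^n$ with a column $p$ of polynomials with $\deg p_j<n_j$, and write $\|p\|$ for the Euclidean norm of its coefficients. The singular values of a matrix $B$ with $n$ columns are the $n$ eigenvalues of $(B^*B)^{1/2}$.

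**Definition 2.1.** Let $B_n$ have $n$ columns and $\|B_n\|\le e^{o(n)}$. The sequence $\{B_n\}_n$ has *rank profile* $\Phi$ if, for every $t>0$,

$$\frac1{2n^2}\log\det\big(I+e^{2nt}B_n^*B_n\big)\to\Phi(t).$$

The left side differs by $O(1/n)$ from the convex function $\frac1n\sum_k(t+\frac1n\log\sigma_k)^+$. Hence $\Phi$ is convex and, wherever it is differentiable,

$$\frac1n\#\{k:\sigma_k(B_n)>e^{-nt}\}\to\Phi'(t).\tag{2.2}$$

In particular, the numbers $\sigma_k(B_n)^{1/n}$ have a limit law on $[0,1]$.

### Log-norms

Let $V$ be a finite-dimensional space over a countable field $K$. A *log-norm* is a map $u:V\to[-\infty,\infty)$ such that

$$u(0)=-\infty,\qquad u(a\ell)=u(\ell)\ \ (a\ne0),\qquad u(\ell+\ell')\le\max\{u(\ell),u(\ell')\}.$$

A basis $(\ell_i)$ is *adapted* to $u$ if $u(\sum a_i\ell_i)=\max_{a_i\neq0}u(\ell_i)$. The sublevel sets of $u$ form a flag, and any two flags are split by a common basis. So any two log-norms have a common adapted basis (see also [5, 11]).

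For log-norms $u$ on $V$ and $b$ on $V^*$, put

$$\langle u,b\rangle=\inf_{(\ell_i)}\ \max_i\,\big[u(\ell_i)+b(\ell_i^*)\big],\tag{2.3}$$

where $(\ell_i)$ runs over all bases and $(\ell_i^*)$ is the dual basis. For $g\in V$, let $b_g(v)=0$ if $gv\ne0$, and $b_g(v)=-\infty$ otherwise.

**Lemma 2.2.**

(a) *Every basis adapted to $u$ attains the infimum in (2.3). Consequently $\langle u,\max(b,b')\rangle=\max(\langle u,b\rangle,\langle u,b'\rangle)$ and $\langle u,b_g\rangle=u(g)$.*

(b) *Let $(\ell_i)$ be a basis such that, for each $i\ge2$, either $u(\ell_i)<u(\ell_1)$ or $b(\ell_i^*)<b(\ell_1^*)$. Then $\langle u,b\rangle\ge u(\ell_1)+b(\ell_1^*)$.*

*Proof.* (a) Let $(g_k)$ be adapted to $u$, and let $\ell_i=\sum_ka_{ik}g_k$ be any basis. Then $g_k^*=\sum_ia_{ik}\ell_i^*$. For each $k$ there is thus an $i$ with $a_{ik}\ne0$ and $b(g_k^*)\le b(\ell_i^*)$. Adaptedness gives $u(g_k)\le u(\ell_i)$, which proves the first claim. The two formulas follow by computing in the basis $(g_k)$.

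(b) Suppose that the inequality fails. Consider the subspaces $U=\{u<u(\ell_1)\}$ and $W=\{b<b(\ell_1^*)\}$. By (a), $g_k\notin U$ implies $g_k^*\in W$. These $g_k^*$ span the annihilator $U^\perp$, so $U^\perp\subset W$.

Choose $v\in U^\perp$ with $\ell_1v=1$. In the expansion $v=\ell_1^*+\sum_{i\ge2}(\ell_iv)\ell_i^*$, each term of the sum vanishes or lies in $W$. Hence $\ell_1^*\in W$, which is absurd. ∎

A *subharmonic family* is a family of log-norms $u(z,\cdot)$ such that every $u(\cdot,\ell)$ is subharmonic. The constant $-\infty$ counts as subharmonic. An infimum of subharmonic functions is rarely subharmonic, but the infimum in (2.3) is.

**Theorem 2.3.** *If $u$ and $b$ are subharmonic families on $V$ and $V^*$, over an open subset of $\mathbb C$, then $\psi(z)=\langle u(z,\cdot),b(z,\cdot)\rangle$ is subharmonic.*

*Proof.* We regularize by sup-convolution, as in the theory of viscosity solutions [6]. Fix concentric discs $D_1\Subset D_2$, relatively compact in the domain, whose radii differ by $\delta$. On $\overline{D_2}$ the function $u$ is bounded above uniformly in $\ell$, because it is bounded by its maximum over one basis. For $z\in D_1$ and $\ell\ne0$, set

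$$u_M(z,\ell)=\max\Big\{-M,\ \sup_{\zeta\in\overline{D_2}}\big[u(\zeta,\ell)-M^2|z-\zeta|^2\big]\Big\}.$$

This is a log-norm in $\ell$. Moreover $u_M(z,\ell)+M^2|z|^2$ is finite and convex, hence continuous. For large $M$, only the points $\zeta=z+w$ with $|w|\le\delta$ matter. So $u_M(\cdot,\ell)$ is a continuous supremum of subharmonic functions, and is subharmonic. By upper semicontinuity, $u_M\downarrow u$ as $M\to\infty$.

Define $b_M$ in the same way. Then $\psi_M=\langle u_M,b_M\rangle$ decreases to $\psi$, so it suffices to treat $\psi_M$.

For a basis $B$, let $\psi_{M,B}$ be the corresponding maximum in (2.3). It is subharmonic, it dominates $\psi_M$, and $\psi_{M,B}+2M^2|z|^2$ is convex. Given $z_0$ and $z_1$, choose $B$ adapted to both $u_M(z_0,\cdot)$ and $u_M(z_1,\cdot)$. By Lemma 2.2(a), $\psi_{M,B}=\psi_M$ at both points. It follows that $\psi_M+2M^2|z|^2$ is convex.

A convex function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a nonnegative matrix measure, whose absolutely continuous part is the pointwise Hessian [9, §§6.3–6.4]. It therefore remains to show that the pointwise Laplacian of $\psi_M$ is nonnegative a.e.

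The countably many sets $\{\psi_M=\psi_{M,B}\}$ cover $D_1$. Almost every point of such a set is a density point at which both functions have second-order expansions. At such a point the expansions coincide, so $\Delta\psi_M=\Delta\psi_{M,B}\ge0$. ∎

### Potentials

Let $S$ be a finite subset of the Riemann sphere containing $0,1,\infty$. Let $X$ be its complement and $\tilde X$ the universal cover of $X$. The components of $\mathbb T\setminus S$ are called *arcs*.

A function holomorphic near $0$, near $\infty$ or near an arc is *continuable* if it has a meromorphic continuation along every path in $X$. We fix one lift to $\tilde X$ of each arc, and one component of the preimage of a punctured neighbourhood of $0$ and of $\infty$. A continuable function then becomes a meromorphic function on $\tilde X$. Its composites with deck transformations are its *branches*.

Each result below involves finitely many continuable functions. We let $K$ be the countable field generated by their branches. The space $V=K^N$ consists of rows, with standard basis $e_1,\dots,e_N$, and $V^*$ consists of columns.

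**Definition 2.4.** A *potential* is a subharmonic family $u$ on $V$ over $\tilde X$ with two properties. First,

$$u(\Theta x,\ell)=u(x,\ell\circ\Theta)\quad\text{for all deck transformations }\Theta.\tag{2.4}$$

Second, the functions $u(\cdot,e_j)$, which by (2.4) are defined on $X$, are bounded above near each finite point of $S$.

A potential is *strict* if $u-\varepsilon\omega$ is a potential for some $\varepsilon>0$, where $\omega(z)=\frac12\log\frac{1+|z|^2}{2}$.

The functions $u(\cdot,e_j)$ extend subharmonically to $\mathbb C$. Conditions on arcs, near $0$ or near $\infty$ refer to the chosen lifts. Note that $\omega=0$ on $\mathbb T$ and $\Delta\omega>0$.

**Lemma 2.5.** *Let $Z_n$ be holomorphic columns on an open set $\Omega\subset X$, with $|Z_n|\le e^{O(n)}$ locally uniformly. Along a subsequence, $\frac1n\log|\ell Z_n|\to u(\cdot,\ell)$ a.e. over $\Omega$ for all $\ell\in V$, where $u$ is a subharmonic family satisfying (2.4).*

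*Wherever $\ell$ is holomorphic, $\limsup\frac1n\log|\ell Z_n|=u(\cdot,\ell)$ outside a polar set, and*

$$\limsup\frac1n\log\max_Q|\ell Z_n|\le\max_Qu(\cdot,\ell)\quad\text{for compact }Q.\tag{2.5}$$

*Proof.* A sequence of subharmonic functions on a domain, locally bounded above, has a subsequence that either tends locally uniformly to $-\infty$ or converges in $L^1_{\rm loc}$ and a.e. to a subharmonic function. The limit equals the pointwise upper limit off a polar set and satisfies Hartogs' inequality (2.5); see [14, §§3.2, 3.4].

Apply this to $\frac1n\log|a\ell Z_n|$, where $a\not\equiv0$ is holomorphic on $\tilde X$ and clears the poles of $\ell$. The factor $a$ does not affect the limit. Diagonalize over the countably many $\ell$ and components. The log-norm relations and (2.4) hold a.e. in the limit. They hold everywhere, since a subharmonic function is the limit of its means over small discs. ∎

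We call $u$ a *limit* of $Z_n$. Limits of rows are defined likewise, and are families on $V^*$. If $\ell Z_n$ is meromorphic in a fixed disc around $0$, holomorphic off $0$, and of order at least $an+o(n)$ at $0$, then the maximum principle gives $u(z,\ell)\le a\log|z|+O(1)$. We use this, and its analogue at $\infty$, without further comment.

The next theorem compares an arbitrary potential with Cauchy transforms. Through duality, it will show that the bounds given by potentials are sharp.

**Theorem 2.6.** *For each arc $E$, let $\mathcal R_E\subset V$ be a finite set of rows holomorphic near $E$, with real numbers $\tau_g$ attached to its elements. Let*

$$\xi_n(z)=R_n(z)+\int_{\mathbb T\setminus S}\frac{d\mathbf m_n(\zeta)}{z-\zeta},$$

*and assume the following.*

* *The rows $R_n$ are holomorphic and locally uniformly $e^{O(n)}$ on $\mathbb C\setminus\{0\}$.*
* *The row measures $\mathbf m_n$ have total variation $e^{O(n)}$.*
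* *On each arc, $\mathbf m_n=\sum_{g\in\mathcal R_E}g\,\mu_{g,n}$, where $\mu_{g,n}$ has variation at most $e^{n\tau_g+o(n)}$ on every compact subarc.*

*Let $b$ be a limit of $\xi_n$ over $X\setminus\mathbb T$. Let $u$ be a strict potential with $u(\cdot,g)+\tau_g\le\tau$ on $E$, for all $E$ and $g\in\mathcal R_E$. If $\psi=\langle u,b\rangle$ is bounded above near $0$ and $\infty$, then $\psi\le\tau$ on $X\setminus\mathbb T$.*

*Proof.* By (2.4) and Theorem 2.3, $\psi$ is single-valued and subharmonic on $X\setminus\mathbb T$. Fix $\eta>0$ and put $\Psi=\max(\psi,\tau+\eta)$. We first extend $\Psi$ across the arcs.

Let $D$ be a small disc centred on $E$, in which $u(\cdot,g)+\tau_g<\tau+\eta$ for all $g\in\mathcal R_E$. The rows

$$\tilde\xi_n(z)=\xi_n(z)-\sum_{g\in\mathcal R_E}g(z)\int_{E\cap D}\frac{d\mu_{g,n}(\zeta)}{z-\zeta}$$

are holomorphic and locally $e^{O(n)}$ in $D$, because $(g(\zeta)-g(z))/(z-\zeta)$ is holomorphic. Let $\tilde b$ be a limit of $\tilde\xi_n$ along a further subsequence, and put $b'=\max_g(b_g+\tau_g)$.

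The last display gives $\max(b,b')=\max(\tilde b,b')$ on $D\setminus\mathbb T$. By Lemma 2.2(a), $\langle u,b'\rangle<\tau+\eta$, and hence

$$\Psi=\max\big(\langle u,\tilde b\rangle,\tau+\eta\big)\quad\text{on }D\setminus\mathbb T.$$

The right side is subharmonic in all of $D$ by Theorem 2.3. So $\Psi$ extends subharmonically to $X$.

On compact subsets of $\mathbb C\setminus\{0\}$ we have $|\xi_n|\le e^{O(n)}/\operatorname{dist}(z,\mathbb T)$. Using the standard basis in (2.3), we see that $\Psi$ is bounded above near $S\setminus\{0,\infty\}$. By hypothesis it is also bounded above near $0$ and $\infty$. It therefore extends subharmonically to the sphere and is constant.

If this constant exceeded $\tau+\eta$, then $\psi$ would be a finite constant. This is impossible, since $\psi-\varepsilon\omega=\langle u-\varepsilon\omega,b\rangle$ is subharmonic. Thus $\psi\le\tau+\eta$ for all $\eta>0$. ∎

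**Lemma 2.7.** *In Theorem 2.6, replace the boundedness of $\psi$ near $\infty$ by the following assumptions. There is a basis $(\ell_i)$ of $V$, holomorphic at $\infty$, such that in a fixed neighbourhood of $\infty$*

$$u(z,\ell_i)\le a_i\log|z|+O(1),\qquad \xi_n=\sum_i\xi_{n,i}\ell_i,\qquad\xi_{n,i}=O(z^{-k_i}),\qquad k_i/n\to a_i.$$

*Moreover $z^{k_1}\xi_{n,1}\to1$ as $z\to\infty$, and $a_i\ne a_1$ for $i\ge2$. Then*

$$\limsup_{z\to\infty}\,\big[u(z,\ell_1)-a_1\log|z|\big]\le\tau.$$

*Proof.* We have $b(z,\ell_i^*)\le-a_i\log|z|+O(1)$. So $\psi$ is bounded above near $\infty$, and $\psi\le\tau$ by Theorem 2.6.

The functions $v_1=u(\cdot,\ell_1)-a_1\log|z|$ and $v_2=b(\cdot,\ell_1^*)+a_1\log|z|$ extend subharmonically to $\infty$. The maximum of $|z^{k_1}\xi_{n,1}|$ on a large circle is at least $1$, so (2.5) gives $v_2(\infty)\ge0$.

We may assume $v_1(\infty)>-\infty$. Choose $z_m\to\infty$ with $(v_1+v_2)(z_m)\to v_1(\infty)+v_2(\infty)$. Both $v_1(z_m)$ and $v_2(z_m)$ are then bounded. For large $m$ it follows that $u(z_m,\ell_i)<u(z_m,\ell_1)$ if $a_i<a_1$, and $b(z_m,\ell_i^*)<b(z_m,\ell_1^*)$ if $a_i>a_1$. Lemma 2.2(b) gives $(v_1+v_2)(z_m)\le\psi(z_m)\le\tau$. Hence $v_1(\infty)\le\tau$. ∎

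## 3. Structured matrices with unilevel Toeplitz blocks

### General symbols

Set

$$F^+(z)=\sum_{k\ge0}\hat F(k)z^k\quad(|z|<1),\qquad F^-(z)=-\sum_{k<0}\hat F(k)z^k\quad(|z|>1).$$

Our hypothesis will be that the entries of $F^\pm$ are continuable for some finite $S$. It holds if the coefficients of each of these series satisfy a nontrivial linear recurrence with polynomial coefficients, since the series then solves a linear differential equation with polynomial coefficients. It thus covers piecewise polynomials in $\theta$ and $e^{\pm i\theta}$, rational symbols, and the fractional symbols $(2-2\cos\theta)^\alpha$, $\alpha>-1/2$.

Take $N=\nu+2r$. Split the identity matrix of order $N$ into three blocks of rows $P,H,Y$, of heights $\nu,r,r$, and put

$$L^-=F^-P-H,\qquad L^+=F^+P-H-Y.$$

Subscripts denote rows. For $0<s<1$, let

$$a_j=a_j(s)=\min\{c_j,(s-c_1-\dots-c_{j-1})^+\}.$$

Among the first $sn$ columns of $A_n$, about $a_jn$ lie in block $j$. For all but finitely many $s$, exactly one index $J=J(s)$ satisfies $0<a_J<c_J$.

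Let $\mathcal U(s,t)$ be the class of potentials such that, for all $i$ and $j$,

$$\begin{aligned}&u(z,P_j)\le a_j\log^+|z|,\qquad u(z,Y_i)\le d_i\log^+|z|-t&&\text{on }\mathbb C,\\&u(z,L_i^+)\le d_i\log|z|+O(1)&&\text{near }0,\\&u(z,L_i^-)\le O(1)&&\text{near }\infty.\end{aligned}\tag{3.1}$$

**Theorem 3.1.** *If the entries of $F^+$ and $F^-$ are continuable, then $\{A_n\}_n$ has the rank profile*

$$\Phi(t)=\int_0^1\rho(s,t)\,ds,\qquad\rho(s,t)=\inf_{u\in\mathcal U(s,t)}\ \liminf_{z\to\infty}\,\big[a_J\log|z|-u(z,P_J)\big].\tag{3.2}$$

*In particular, (2.2) holds, and the numbers $\sigma_k(A_n)^{1/n}$ have a limit law depending only on $F$ and the ratios $c_j,d_i$.*

*Proof.* Fix $t>0$ and write $\mathcal D(B)=\det(I+e^{2nt}B^*B)$.

*Step 1: factorization.* The Fourier coefficients of $F$ are bounded. Hence, for all the matrices below, adding one row or one column multiplies $\mathcal D$ by a factor between $1$ and $1+O(n)e^{2nt}$.

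Build $A_n$ column by column, and let $e^{2n\kappa_n(s)}$ be the factor due to column number $\lceil sn\rceil$. Then

$$\frac1{2n^2}\log\mathcal D(A_n)=\int_0^1\kappa_n(s)\,ds,\qquad0\le\kappa_n\le t+o(1).$$

Let $B$ be the matrix reached at that stage. It has $l_j$ columns in block $j$, where $l_j/n\to a_j$. Let $\Lambda(p)$ be the coefficient of $z^{l_J-1}$ in $p_J$. By the Schur complement formula, $e^{-n\kappa_n(s)}$ is the norm of the functional $\Lambda$ for the Hilbert norm

$$\big(\|p\|^2+e^{2nt}\|Bp\|^2\big)^{1/2}.\tag{3.3}$$

We also need a modified sequence, in the spirit of the extradimensional approach of [10]. Let $0<\varepsilon<\min d_i$ and $k=\lceil\varepsilon n\rceil$. Delete the first $k$ rows of every block row, and at every stage use $l_j+k$ columns in block $j$. Call the resulting exponents $\kappa_n^\varepsilon(s)$. Counting the rows and columns involved gives

$$\Big|\int_0^1\kappa_n^\varepsilon-\int_0^1\kappa_n\Big|\le C\varepsilon+o(1),\qquad C=(2\nu+r)t.\tag{3.4}$$

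*Step 2: $\liminf\kappa_n(s)\ge\rho(s,t)$.* Pass to a subsequence along which $\kappa_n(s)$ tends to its lower limit $\kappa$. Choose $p$ of norm one in (3.3) with $|\Lambda(p)|=e^{-n\kappa_n(s)}$.

Let $y$ be the polynomial column with coefficient vector $Bp$, so that $\deg y_i<m_i$ and $\|y\|\le e^{-nt}$. Let $h$ be the polynomial part of $F^-p$ at infinity. The Taylor coefficients of $F^+p-h$ are the Fourier coefficients of $Fp$ of nonnegative index. Hence the column $Z_n=(p,h,y)$ satisfies

$$L_i^+Z_n=O(z^{m_i})\text{ at }0,\qquad L_i^-Z_n=O(1/z)\text{ at }\infty.$$

So any limit $u$ of $Z_n$ belongs to $\mathcal U(s,t)$. Cauchy's inequality and (2.5) give

$$-\kappa\le\max_{|z|=R}u(z,P_J)-a_J\log R$$

for all large $R$. Thus $\kappa\ge\rho(s,t)$.

*Step 3: $\limsup\kappa_n^\varepsilon(s)\le\rho(s,t)+\varepsilon$, provided that $a_J$ differs from all $c_j$ and $d_i$.* Pass to a subsequence along which $\kappa_n^\varepsilon(s)$ tends to its upper limit $\kappa$. Now $B$ and $\Lambda$ refer to the modified matrix. By the Riesz representation theorem,

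$$\Lambda(p)=\sum_{j,\beta}\phi_{j\beta}\,p_{j\beta}+\sum_{i,\alpha}\chi_{i\alpha}(Bp)_{i\alpha},\qquad\|\phi\|\le e^{-n\kappa+o(n)},\quad\|\chi\|\le e^{n(t-\kappa)+o(n)},\tag{3.5}$$

where $0\le\beta<l_j+k$ and $k\le\alpha<m_i$.

Form the rows $\phi(z)$ and $\chi(z)$ with entries $\sum_\beta\phi_{j\beta}z^{-\beta-1}$ and $\sum_\alpha\chi_{i\alpha}z^{-\alpha-1}$. Let $q$ be the principal part of $\chi F^+$ at $0$. Define

$$\xi_n=\begin{cases}qP-\chi H-\chi Y=(q-\chi F^+)P+\chi L^+,&|z|<1,\\[2pt](q+\phi)P-\chi H=(q+\phi-\chi F^-)P+\chi L^-,&|z|>1.\end{cases}\tag{3.6}$$

This has the form required in Theorem 2.6, with

$$R_n=qP-\chi H-\chi Y,\qquad d\mathbf m_n=(\phi P+\chi Y)\frac{d\zeta}{2\pi i},\qquad\tau_{P_j}=-\kappa,\qquad\tau_{Y_i}=t-\kappa.$$

Let $b$ be a limit of $\xi_n$, and let $u\in\mathcal U(s,t)$. The potential $\hat u=u+\varepsilon\omega$ is strict and satisfies the arc condition with $\tau=-\kappa$.

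Near $0$ we use the basis $(P,L^+,Y)$. By (3.6), the coordinates of $\xi_n$ are respectively holomorphic, $O(z^{-m_i})$, and zero. Together with (3.1), this shows that $\langle\hat u,b\rangle$ is bounded above near $0$.

Near $\infty$ we use the basis $(P,L^-,Y)$. On these rows, $\hat u$ is at most $O(1)$ plus $\log|z|$ times $a_j+\varepsilon$, $\varepsilon$ and $d_i+\varepsilon$, respectively. The $Y$-coordinates of $\xi_n$ vanish, and the $L^-$-coordinates are $O(z^{-k})$. In the $P_j$-coordinate, the coefficient of $z^{-\beta-1}$ is

$$\phi_{j\beta}+\sum_{i,\alpha}\chi_{i\alpha}\hat f_{ij}(\alpha-\beta),\qquad0\le\beta<l_j+k.$$

By (3.5), this equals $1$ for $(j,\beta)=(J,l_J+k-1)$ and $0$ otherwise. Therefore Lemma 2.7 applies with $\ell_1=P_J$. Since $\omega-\log|z|\to-\frac12\log2$ at infinity, it gives

$$\kappa\le\liminf_{z\to\infty}\big[a_J\log|z|-u(z,P_J)\big]+\varepsilon.$$

Taking the infimum over $u$ proves the claim.

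*Step 4: conclusion.* Put $\underline\kappa=\liminf\kappa_n$ and $\overline\kappa^{\,\varepsilon}=\limsup\kappa_n^\varepsilon$. We have shown that $\overline\kappa^{\,\varepsilon}-\varepsilon\le\rho\le\underline\kappa$ for all but finitely many $s$. Fatou's lemma and (3.4) give

$$\int\underline\kappa\le\liminf\int\kappa_n\le\limsup\int\kappa_n\le\int\overline\kappa^{\,\varepsilon}+C\varepsilon\le\int\underline\kappa+(C+1)\varepsilon.$$

Letting $\varepsilon\to0$ shows that $\rho=\underline\kappa$ a.e., so $\rho$ is measurable, and that $\int\kappa_n\to\int\rho$. ∎

**Corollary 3.2.** *Take finitely many sequences satisfying the hypothesis of Theorem 3.1, all with the same partition $(n_1,\dots,n_\nu)$ of rows and columns. Every fixed noncommutative polynomial $B_n$ in these matrices and their adjoints has a rank profile.*

*Proof.* The class contains the identity and is closed under adjoints and linear combinations, after enlarging $S$. We iterate Higman's linearization [13],

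$$\begin{pmatrix}a+bc&0\\0&I\end{pmatrix}=\begin{pmatrix}I&b\\0&I\end{pmatrix}\begin{pmatrix}a&-b\\c&I\end{pmatrix}\begin{pmatrix}I&0\\-c&I\end{pmatrix}.$$

This gives $B_n\oplus I=U_nC_nW_n$. Here $C_n$ has order a fixed multiple of $n$ and is covered by Theorem 3.1, while $U_n^{\pm1}$ and $W_n^{\pm1}$ have norm $n^{O(1)}$. These factors change each singular value by a factor $n^{O(1)}$, which does not affect Definition 2.1. ∎

The corollary applies, for example, to commutators of such Toeplitz matrices, which are zero-distributed.

### Positive semidefinite symbols

Now let $r=\nu$, $m_j=n_j$ and $F\ge0$. The quadratic form of $A_n$ is $\|p\|_F^2=\int_{\mathbb T}p^*Fp\,\frac{d\theta}{2\pi}$. Besides integrability, we need only a hypothesis on the kernel of $F$.

**(K)** For some finite $S$ and each arc $E$, we have $\ker F=\ker G_E$ a.e. on $E$. Here $G_E$ is a matrix, possibly with no rows, that has full row rank at every point of $E$. Its entries are holomorphic near $E$ and continuable.

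Take $N=\nu$ and $P_j=e_j$. Call a potential *admissible* if

* $u(z,P_j)\le c_j\log^+|z|+O(1)$ for all $j$;
* $u(\cdot,g)\le0$ on $E$, for every arc $E$ and every row $g$ of $G_E$.

Put

$$\gamma=\sup\{u(z,P_j):\ |z|=1,\ 1\le j\le\nu,\ u\text{ admissible}\}\in[0,\infty].$$

For $\nu=1$ and $F\not\equiv0$, this is the maximum on $\mathbb T$ of the Green function of the support of $F$, with pole at infinity.

**Theorem 3.3.** *Let $F\ge0$ satisfy (K), and let the row and column partitions coincide.*

(i) *The sequence $\{A_n^{1/2}\}_n$ has the rank profile (3.2), where $\mathcal U(s,t)$ now consists of the potentials with $u(z,P_j)\le a_j\log^+|z|$ on $\mathbb C$, and $u(\cdot,g)\le-t$ on $E$ for all rows $g$ of all $G_E$.*

(ii) $\displaystyle\lim_{n\to\infty}\lambda_{\min}(A_n)^{1/n}=e^{-2\gamma}$.

(iii) *The number $e^{-2\gamma}$ is the smallest point of the support of the limit law of $\lambda_k(A_n)^{1/n}$.*

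(iv) *We have $\gamma=0$ if and only if $F>0$ a.e. We have $\gamma<\infty$ if and only if the branches of the rows of the matrices $G_E$ span $K^\nu$.*

*Proof.* We start with two observations.

(A) *If $u$ is a limit of polynomial columns $p_n$ with $\|p_n\|_F\le e^{-nt}$, then $u(\cdot,g)\le-t$ on $E$ for every row $g$ of $G_E$.*

Indeed, $F\ge w\,g^*g$ a.e. on $E$ for some measurable $w>0$. Hence $\sum_ne^{2n(t-\eta)}\int_Ew|gp_n|^2<\infty$ for all $\eta>0$. So $\limsup\frac1n\log|gp_n|\le-t$ a.e. on $E$. Polar sets have length zero, so Lemma 2.5 gives $u(\cdot,g)\le-t$ a.e. on $E$. Harmonic majorization on each side of $E$, followed by the sub-mean inequality, extends this to all of $E$.

(B) *For a polynomial column $q$, the measure $q^*F\,d\theta$ has variation $O(\|q\|_F)$. On each arc it equals $\sum g\,\mu_g$, summed over the rows of $G_E$, and each $\mu_g$ has variation $O(\|q\|_F)$ on compact subarcs.*

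This follows from the Cauchy–Schwarz inequality and the identity $F=FG_E^\dagger G_E$.

(i) We repeat the proof of Theorem 3.1, with $\|p\|_F$ in place of $\|Bp\|$ in (3.3). Now $\mathcal D$ is the Gram determinant of the monomials for this norm, and the modified sequence only replaces $l_j$ by $l_j+k$. Steps 1 and 4 are unchanged. Step 2 uses $Z_n=p$ and (A).

In Step 3, write $\Lambda(p)=\int d\mathbf m_n\,p$, where

$$d\mathbf m_n=q_n^*(I+e^{2nt}F)\frac{d\theta}{2\pi},\qquad\|q_n\|\le e^{-n\kappa+o(n)},\qquad\|q_n\|_F\le e^{-n(\kappa+t)+o(n)}.$$

Let $\xi_n$ be the Cauchy transform of $\mathbf m_n$, with $R_n=0$. By (B), we may take $\tau_{P_j}=-\kappa$, and $\tau_g=t-\kappa$ for the rows of $G_E$. The row $\xi_n$ is holomorphic at $0$. At infinity, for $\beta<l_j+k$, the coefficient of $z^{-\beta-1}$ in its $j$-th entry is the value of $\Lambda$ on the corresponding monomial. So Lemma 2.7 applies as before.

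(ii) Suppose first that $\lambda_{\min}(A_n)\le e^{-2n\tau}$ along a subsequence. Let $u$ be a limit of corresponding unit eigenvectors. By (A), $u+\tau$ is admissible. Applying (2.5) on circles of radius $R\downarrow1$ gives $\max_j\max_{\mathbb T}u(\cdot,P_j)\ge0$. Hence $\gamma\ge\tau$.

Suppose next that $\lambda_{\min}(A_n)\ge e^{-2n\tau}$ along a subsequence. Let $u$ be admissible and put $c_0=\min c_j$. For $0<\varepsilon<1$, the potential

$$u_\varepsilon=(1-\varepsilon)u+\varepsilon c_0\,\omega\tag{3.7}$$

is admissible and strict. Fix $j$ and a point $z_0\in X$ with $|z_0|>1$, over which no nonzero element of $K$ has a zero or a pole. This excludes only countably many points.

There is a polynomial column $q_n$ with $p_j(z_0)=\int q_n^*Fp\,\frac{d\theta}{2\pi}$ for all $p\in\mathbb C^n$, and $\|q_n\|_F\le\sqrt n\,|z_0|^ne^{n\tau}$. Put

$$\xi_n(z)=\int_{\mathbb T}\frac{z_0-\zeta}{z-\zeta}\,q_n^*F\,\frac{d\theta}{2\pi},\qquad \zeta=e^{i\theta}.$$

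Testing the representation on constant columns gives $\xi_n(z_0)=P_j$. Testing it on multiples of $z_0-\zeta$ shows that the $i$-th entry of $\xi_n$ is $O(z^{-n_i})$ at infinity. So, for a limit $b$ of $\xi_n$, the function $\langle u_\varepsilon,b\rangle$ is bounded above near $0$ and $\infty$. By (B) and Theorem 2.6, it is at most $\tau+\log|z_0|$.

By (2.5) at the point $z_0$, we have $b(z_0,\cdot)\ge b_{P_j}$. Lemma 2.2(a) then gives

$$u_\varepsilon(z_0,P_j)\le\tau+\log|z_0|.$$

By the sub-mean inequality this holds for all $|z_0|>1$. The maximum principle gives $u_\varepsilon(\cdot,P_j)\le\tau$ on $\mathbb T$. Letting $\varepsilon\to0$ yields $\gamma\le\tau$. The two implications prove (ii).

(iii) By (ii), the support lies in $[e^{-2\gamma},1]$. Let $p$ be a unit eigenvector for the smallest eigenvalue of the matrix with block sizes $\lfloor(1-\varepsilon)n_j\rfloor$. By (ii), $\|p\|_F^{1/n}\to e^{-(1-\varepsilon)\gamma}$. For a scalar polynomial $q$ of degree at most $\varepsilon\min n_j$, we have $qp\in\mathbb C^n$ and $\|qp\|_F\le\sqrt n\,\|q\|\,\|p\|_F$.

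For any $a\in\mathbb C$, the mean of $\log\big(\big|R-|a|\big|/(1+|a|)\big)$ over $R\in[1,1+\varepsilon]$ is at least $\log(\varepsilon/C)$, with $C$ an absolute constant. Summing over the zeros of $q$, we find such an $R$ with $|q|\ge(\varepsilon/C)^{\varepsilon n}\|q\|$ on $|z|=R$. Comparing $L^2$ norms on this circle and on $\mathbb T$ gives

$$\|qp\|\ge(1+\varepsilon)^{-n}(\varepsilon/C)^{\varepsilon n}\|q\|.$$

By the min-max principle, a positive fraction of the numbers $\lambda_k(A_n)^{1/n}$ are at most

$$(1+\varepsilon)^2(C/\varepsilon)^{2\varepsilon}e^{-2(1-\varepsilon)\gamma}+o(1).$$

Now let $\varepsilon\to0$.

(iv) If $F>0$ a.e., the rows of each $G_E$ span $V$. Admissible potentials are then nonpositive on $\mathbb T$, so $\gamma=0$.

Otherwise $G_Ev=0$ for some $E$ and some nonzero $v\in V^*$. Take a smooth bump $\varphi\ge0$, supported in a small disc centred on $E$ and positive at its centre, such that $c_0\omega+\varphi$ is subharmonic. On the chosen lift of the disc, put $u(\cdot,\ell)=c_0\omega+\varphi$ if $\ell v\ne0$, and $u(\cdot,\ell)=c_0\omega$ for the other $\ell\ne0$. Extend $u$ to the other lifts by (2.4), and by $c_0\omega$ elsewhere. This potential is admissible, so $\gamma>0$.

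If the branches span a proper subspace $W$, put $u=-\infty$ on $W$ and $u=M$ outside $W$. This is admissible for every $M$, so $\gamma=\infty$.

Finally, suppose that some branches $\ell_1,\dots,\ell_\nu$ form a basis. Let $u$ be admissible, with $M=\max_j\max_{\mathbb T}u(\cdot,P_j)\ge0$. The maximum principle gives $u\le M+\log^+|z|$. Each $u(\cdot,\ell_i)$ is nonpositive on some lifted arc. By the two-constants theorem, all the $u(\cdot,\ell_i)$ are at most $(1-\eta)M+C$ on a fixed disc of $\tilde X$, where $\eta>0$ and $C$ do not depend on $u$.

The same bound then holds there for the $u(\cdot,P_j)$. Since these are subharmonic on $\mathbb C$ and grow at most like $\log|z|$, we obtain $M\le(1-\eta)M+C'$. Thus $\gamma\le C'/\eta$. ∎

**Remark 3.4.** If $\gamma<\infty$, then (i) and (ii) give $n^{-2}\log\det A_n\to2(\Phi(t)-t)$ for any $t>\gamma$. This replaces Szegő's determinant theorem for rank-deficient symbols satisfying (K).

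## 4. Examples

For $0<\delta<\pi$, let $\Gamma_\delta$ be the Green function of the complement of $\{e^{i\theta}:|\theta|\le\delta\}$, with pole at infinity. On each circle centred at $0$, it is even in the argument and nondecreasing for arguments in $[0,\pi]$, as one sees by reflection in lines through $0$. Moreover

$$\Gamma_\delta\ge\log^+|z|,\qquad\Gamma_\delta(-1)=\log\cot(\delta/4).$$

**Example 4.1 (unequal sizes).** Let $F\ge0$ be positive definite for $|\theta|<\delta$ and have a constant kernel $\mathcal N\ne0$ elsewhere. Then

$$\lambda_{\min}(A_n)^{1/n}\to\Big(\tan\frac\delta4\Big)^{2c^*},\qquad c^*=\max_{0\ne v\in\mathcal N}\ \min_{j:\,v_j\ne0}c_j.$$

Indeed, an admissible $u$ satisfies $u(\cdot,P_j)\le c_j\Gamma_\delta$, and $u(\cdot,\ell)\le0$ on $\mathbb T$ for the rows $\ell$ annihilating $\mathcal N$. These rows, together with the $P_j$ for which $c_j\le c^*$, span $V$. So $\gamma\le c^*\Gamma_\delta(-1)$. For an optimal $v$, equality is attained by the potential equal to $c^*\Gamma_\delta$ when $\ell v\ne0$ and to $-\infty$ otherwise.

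**Example 4.2 (a moving kernel).** Let $\nu\ge2$, $c_j=1/\nu$ and $0<\delta\le\pi$. Let $g$ be a row of $\nu$ entire functions with $\det[g(\zeta+2\pi k)]_{k=0}^{\nu-1}\not\equiv0$. Put $F=w(\theta)\,g(\theta)^*g(\theta)$ for $|\theta|<\delta$ and $F=0$ elsewhere, with $w>0$ integrable. Then, independently of $g$ and $w$,

$$\lambda_{\min}(A_n)^{1/n}\to\tan^2\frac{\delta}{4\nu}.\tag{4.1}$$

For $g=(1,i\theta,\dots,(i\theta)^{\nu-1})$, this is the conditioning of the Gram matrix for sampling a band-limited signal and its first $\nu-1$ derivatives at consecutive integers. The example of the introduction is the case $g=(1,e^{i\beta\theta})$, $\delta=\pi$, $\beta\notin\mathbb Z$.

*Proof of (4.1).* Hypothesis (K) holds, with $e^{\pm i\delta}\in S$. The branches of $g$ are the rows $g(\zeta)$ with $e^{i\zeta}=z$. Put $v(\zeta)=\Gamma_{\delta/\nu}(e^{i\zeta/\nu})$.

Given $z$, choose such a $\zeta$ with $-\pi(\nu+1)<\operatorname{Re}\zeta<-\pi(\nu-3)$, and put $\zeta_k=\zeta+2\pi k$. Let $u(z,\cdot)$ be the log-norm with adapted basis $g(\zeta_k)$ and values $v(\zeta_k)$, $0\le k<\nu$.

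If both $\zeta$ and $\zeta+2\pi$ are allowed, then $|\operatorname{Re}\zeta+\pi\nu|<\pi$. Hence $v(\zeta_0)=v(\zeta_\nu)\ge v(\zeta_k)$ for all $k$, and the two choices define the same log-norm. So $u$ is a potential. It is admissible, because any real logarithm in $(-\delta,\delta)$ is among the $\zeta_k$, and $v$ vanishes there. Its maximum over $\mathbb T$ is $\Gamma_{\delta/\nu}(-1)$.

By (3.7), it remains to show that $u'\le u$ for every strict admissible $u'$. Consider

$$\psi=\max_{\ell\ne0}\,\big[u'(\cdot,\ell)-u(\cdot,\ell)\big]=\max_{0\le k<\nu}\big[u'(\cdot,g(\zeta_k))-v(\zeta_k)\big].$$

Since $|\operatorname{Re}\zeta_k|<\pi(\nu+1)\le2\pi\nu-\delta$, each term is subharmonic except where $\zeta_k\in(-\delta,\delta)$. At those points it is nonpositive and upper semicontinuous. Also $\psi$ is bounded above, because $u\ge\frac1\nu\log^+|z|$ on nonzero rows. So $\max(\psi,\eta)$ is constant for each $\eta>0$. As in Theorem 2.6, strictness forces $\psi\le\eta$. ∎

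**Example 4.3 (analyticity is not enough).** Let $h(z)=\sum_{k\ge1}2^{-k!}z^{k!}$, $F=(1,h)^*(1,h)$ and $n_1=n_2=M$. The symbol is real analytic, and $\|p\|_F$ is the $L^2$ norm of $p_1+hp_2$.

For $M=k!$ with $k\ge2$, the coefficients of $z^M,\dots,z^{2M-1}$ in $p_1+hp_2$ form the vector $(2^{-M}I+B)p_2$. Here $\|B\|\le1$, and $B$ is supported at distance at least $M/2$ above the diagonal. So $B^2=0$, and the inverse of this matrix is $2^MI-4^MB$. It follows that $\lambda_{\min}(A_n)^{1/n}\ge\frac14-o(1)$.

For $M=\lfloor\sqrt k\rfloor\,k!$, let $h_k$ be the $k$-th partial sum of $h$. All columns $p=(-h_kq,q)$ with $\deg q<M-k!$ satisfy $\|p\|_F\le2^{1-(k+1)!}\|p\|$. Hence $n/2-o(n)$ of the numbers $\lambda_j(A_n)^{1/n}$ tend to $0$.

So neither a rank profile nor $\lim\lambda_{\min}(A_n)^{1/n}$ exists.

## 5. Conclusions

Under a continuation hypothesis on the symbol, we have determined the distribution of the singular values of (2.1) on the exponential scale. For positive semidefinite symbols and equal partitions, the hypothesis is needed only for the kernel, and we have also obtained the exact rate of the smallest eigenvalue. Three questions remain open.

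* For indefinite or non-Hermitian symbols, Theorem 3.1 does not control $o(n)$ exceptional singular values, and in particular not the smallest one.
* We have solved the extremal problem for $\gamma$ in closed form only in the cases of Section 4. A numerical method for $\gamma$ and $\Phi$ would predict the effect of a truncation threshold directly from the symbol.
* The duality argument uses Cauchy transforms in one variable, so multilevel blocks require a different tool.
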